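# Resolving a linear number of blocks with the nested stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the description length of the nested stochastic block model resolves of order $N/\ln N$ blocks in a sparse network with $N$ nodes. We prove that the same description length resolves of order $N$ blocks when it is summed over hierarchies and given a fixed penalty on the number of blocks. The results concern planted networks of bounded mean degree whose blocks have equal size. This size must exceed a constant and, if there is background noise, be at most a small power of $N$. In the planted partition model with internal mean degree above one, the criterion finds the number of blocks to any prescribed relative precision, and the posterior classifies a positive fraction of the nodes correctly. At large constant degree it classifies all but an arbitrarily small fraction, for every mixing pattern that is sparse at all scales and has well-separated rows. In fully random graphs it selects a single block. We do not provide an efficient algorithm.

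## I. Introduction

A method that divides a network into modules must decide how many there are. It should not mistake random fluctuations for structure, and it should not overlook a well-defined module because the surrounding network is large. Failure of the second requirement is called a resolution limit. Modularity maximization has such a limit [2], and so does statistical model selection for the flat stochastic block model, which resolves at most of order $\sqrt N$ blocks in a sparse network [3, 4].

Peixoto [1] raised this number with a nested model, in which the edge counts between blocks are described by further block models. An approximate calculation for equal, isolated blocks and regular hierarchies gives

$$B^*\propto N/\ln N \tag{1}$$

resolvable blocks. The same scaling appears in the later Bayesian formulation [5], and a purely assortative model reaches a comparable resolution [6]. Reference [1] also finds that minimum description length (MDL) misses isolated blocks at mean degree $1<\langle k\rangle<2$, although they are detectable. It leaves open whether a better criterion exists there.

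Smaller modules have been treated with methods that presuppose assortativity. Vazquez [7] shows that an assortative model prefers one block per clique to a single block in a ring of cliques, which is a comparison of two partitions. Gösgens and Dreveton [8] recover small communities that are dense enough to contain many triangles. At bounded degree, Chin, Mossel, Sohn and Wein [9] locate the recovery threshold for a growing number of blocks up to a constant factor. These results do not concern model selection with a general block model.

Here we remove the logarithm from Eq. (1), which gives the best possible order. We keep the description length of Ref. [1], but sum over hierarchies instead of choosing the best one. The proofs account for all competing hierarchies, allow background noise and nonassortative patterns, and cover the window $1<\langle k\rangle<2$.

Summing over partitions is standard Bayesian practice [5, 10], related to bits-back coding [11]. What is new, to our knowledge, is the resolution that it achieves. We follow Schwartz's approach to posterior consistency [12], which combines a lower bound on the evidence with exponentially powerful tests. We also use random edge splitting as in Ref. [13], a short-cycle filter similar in spirit to that of Ref. [8], and Grothendieck's inequality in the manner of Guédon and Vershynin [14].

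Section II defines the criterion and states the results. Section III establishes general properties of the posterior, which Secs. IV and V apply to planted partitions and to general mixing patterns. One entropy estimate is deferred to the Appendix.

## II. Hierarchical model

### A. Description length

Let $G$ be a simple graph with $N$ nodes, $E$ edges and degrees $k_i$. A *hierarchy* $h$ consists of numbers
$$N=B_{-1}\ge B_0>B_1>\dots>B_L=1$$
and, for each level $l\ge0$, an assignment of the $B_{l-1}$ objects below it to $B_l$ labeled, nonempty groups. Group $r$ of level $l$ receives $n_r^l$ objects. The groups $U_1,\dots,U_{B_0}$ of level $0$ are the inferred blocks, and $b_i$ is the block of node $i$.

A *cell* is an unordered pair of groups of one level, possibly equal. Its *subcells* are the cells of the level below that it contains. At level $0$ they are the pairs of distinct nodes that it contains. Write $\nu$ for the number of subcells of a cell, $m$ for its number of edges, and $\left(\!\binom{\nu}{m}\!\right)=\binom{\nu+m-1}{m}$. Set

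$$\frac1{Q(G|h)}=\prod_{\text{cells of level }0}\binom{\nu}{m}\ \prod_{l=1}^L\ \prod_{\text{cells of level }l}\left(\!\!\binom{\nu}{m}\!\!\right),$$

$$\mathcal L^l=\ln\left(\!\!\binom{B_l}{B_{l-1}}\!\!\right)+\ln B_{l-1}!-\sum_r\ln n_r^l! ,$$

$$\Sigma(G,h)=-\ln Q(G|h)+\sum_{l=0}^L\mathcal L^l. \tag{2}$$

This is the description length of Ref. [1] without degree correction, with the lowest-level entropy counted exactly.

The quantity $Q$ is the probability of obtaining $G$ by distributing $E$ edges uniformly among subcells, from the top down. It therefore sums to at most one over the graphs with $E$ edges. Likewise, $\exp(-\sum_l\mathcal L^l)$ sums to at most one over the hierarchies with given $\{B_l\}$.

### B. Model selection

Equation (2) does not charge for the numbers $B_l$ themselves. We add one term, with no adjustable parameter, and define the weight and the posterior

$$W(G,h)=e^{-\Sigma(G,h)-\sqrt{NB_0}},\qquad \pi(h|G)=\frac{W(G,h)}{Z(G)},\qquad Z(G)=\sum_hW(G,h).$$

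The selected number of blocks is the posterior mode of $B_0$,

$$\hat B=\operatorname*{arg\,min}_{1\le x\le N}\Big[-\ln\sum_{h:\,B_0=x}e^{-\Sigma(G,h)}+\sqrt{Nx}\Big]. \tag{3}$$

At most $2^x$ sequences $\{B_l\}$ have $B_0=x$. Hence, for every $E$,

$$\sum_{G\text{ with }E\text{ edges}}\ \sum_{h:\,B_0=x}W(G,h)\le e^{-g(x)},\qquad g(x)=\sqrt{Nx}-x\ln2. \tag{4}$$

The function $g$ is concave and positive on $[1,N]$. Since $E$ takes at most $N^2$ values, the total weight $\sum_{G,h}W$ is at most $N^3$.

The usual no-hypercompression argument [15] now excludes spurious modules.

**Proposition 1.** *Let $G$ be uniform among the graphs with $E$ edges, for any $E$. For large $N$,*
$$\mathbb E\,\pi(B_0>1|G)\le4Ne^{-(\sqrt2-1)\sqrt N}.$$

*Proof.* The one-block hierarchy shows that $Z(G)$ is at least $e^{-\sqrt N}$ times the probability of $G$. By Eq. (4), the expectation is at most $e^{\sqrt N}\sum_{x\ge2}e^{-g(x)}$. By concavity, $g(x)\ge\min\{g(2),g(N)\}=g(2)$ for large $N$. ∎

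Averaging over $E$ gives the same bound for Erdős–Rényi graphs of any density.

### C. Detectability and resolution

Let $N=nB$, and divide the nodes into planted blocks $V_1,\dots,V_B$ of size $n$. Pairs of nodes in $V_t$ and $V_u$ are joined independently with probability

$$p_{tu}=\frac{d\,A_{tu}}{n}+\frac zN. \tag{5}$$

Here $A$ is a symmetric matrix with entries in $[0,1]$. The constants $d$ and $z$ set the strength of the structure and of the background noise. The planted partition model with mean degree $\langle k\rangle$ and assortativity $c$ corresponds to $A=I$, $d=c\langle k\rangle$ and $z=(1-c)\langle k\rangle$. Equation (1) was obtained for $c=1$.

The *overlap* $\omega$ is the largest fraction of nodes classified correctly by a one-to-one partial matching between inferred and planted blocks. We call the block size *$(n_0,\eta)$-admissible* if
$$n\ge n_0,\qquad\text{and}\qquad n\le N^\eta\ \text{ in case } z>0.$$
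"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the permitted $n$ and $A$. In particular, $n$ may stay constant.

**Theorem 1.** *Let $A=I$, and fix $d>1$ and $z\ge0$. There are $\gamma,\eta>0$, depending only on $d$ and $z$, with the following property. For every $\varepsilon\in(0,1)$ there is an $n_0$ such that, if $n$ is $(n_0,\eta)$-admissible, then w.h.p.*
$$\pi\big(|B_0-B|\le\varepsilon B\ \text{ and }\ \omega\ge\gamma\ \big|\ G\big)\ge1-N^{-2}.$$

The mode of $B_0$ has posterior probability at least $1/N$, so w.h.p. $|\hat B-B|\le\varepsilon B$. For isolated blocks this holds for all $B\le N/n_0$ and all $\langle k\rangle>1$. At any fixed relative precision, Eq. (1) is therefore replaced by

$$B^*\propto N.$$

The condition $d>1$ matches a known obstruction. In the variant with independent uniform labels and $1\ll B\ll N$, no estimator achieves a fixed positive overlap w.h.p. when $d<1$ [9, Theorem 1.7].

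The gain does not depend on assortativity. For $j\ge0$, cut $\{1,\dots,B\}$ into consecutive intervals of length $2^j$, the last possibly shorter. We call $A$ *$K$-sparse at all scales* if, for every $j$, each interval is joined by nonzero entries of $A$ to at most $K$ intervals, counting itself if it is so joined. Examples are chains and rings of blocks, and disjoint unions of arbitrary motifs of bounded size, such as bipartite or core-periphery pairs. The criterion is not told the ordering of the blocks.

**Theorem 2.** *Fix $K\ge1$, $\rho>0$ and $\varepsilon\in(0,1)$. There is a $d_0$ such that, for all fixed $d\ge d_0$ and $0\le z\le Kd$, there is an $n_0$ with the following property. Let $A$ be $K$-sparse at all scales, with rows satisfying*
$$\|A_t\|_2\ge\rho,\qquad\|A_t-A_u\|_2\ge\rho\quad(t\ne u).$$
*If $n$ is $(n_0,1/6)$-admissible, then w.h.p.*
$$\pi\big(|B_0-B|\le\varepsilon B\ \text{ and }\ \omega\ge1-\varepsilon\ \big|\ G\big)\ge1-N^{-2}.$$
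*In particular, w.h.p. $|\hat B-B|\le\varepsilon B$.*

Informally, a single hierarchy with bounded branching pays of order $\ln N$ per block for its labels, while merging two planted blocks loses only $O(n)$. These costs balance at $n\sim\ln N$. In the sum over hierarchies the labels are refunded, and the cost per block drops to $O(\ln n)$.

## III. Posterior inference

In this section $A$ is $K$-sparse at all scales, $d>1$, and $n$ is $(n_0,1/6)$-admissible with $n_0$ large. All expected degrees are at most $\bar k=Kd+z$. Constants $C,C_0$ depend only on $K,d,z$. We draw $G$ from the law $P$ of Eq. (5), and then $h$ from $\pi(\cdot|G)$. An event is *negligible* if its probability is $e^{-\Omega(\sqrt N)}$.

### A. Cancellation of the labels

**Lemma 1.** *There is a set $\mathcal T$ of graphs, containing $G$ w.h.p., on which*
$$E\le\bar kN,\qquad\sum_ik_i^4\le C_0N, \tag{6}$$
*and which has the following property. If $f(G,h)\ge0$ is invariant under simultaneous renumbering of the nodes in $G$ and $h$, then*
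$$\mathbb E[1_{\mathcal T}f]\le e^{\sqrt{NB}+CB\ln n}\sum_{G,h}f(G,h)W(G,h). \tag{7}$$

*Proof.* We have $\mathbb EE\le\bar kN/2$, and every fixed moment of the degrees is bounded. Both $E$ and $\sum_ik_i^4$ have variance $O(N)$, the latter by the Efron–Stein inequality. Thus Eq. (6) holds w.h.p.

The Appendix constructs a fixed hierarchy $h^*$, with the planted blocks at level $0$, such that

$$\sum_l\ln\left(\!\!\binom{B_l}{B_{l-1}}\!\!\right)\le\frac C2B\ln n,\qquad P(G)\le e^{(C/2)B\ln n}\,Q(G|h^*)\quad\text{w.h.p.} \tag{8}$$

Let $\mathcal T$ consist of the graphs satisfying Eqs. (6) and (8).

The renumberings of the nodes and of the groups at every level form a group of order $\prod_{l=0}^LB_{l-1}!$, which acts on hierarchies. An element fixing $h^*$ is an automorphism of its tree. It is determined, from the top down, by one bijection of children for each group of the hierarchy. There are thus at most $\prod_{l,r}n_r^l!$ such elements, and the orbit of $h^*$ has at least

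$$\prod_{l=0}^L\frac{B_{l-1}!}{\prod_rn_r^l!}$$

members. This number cancels all the factorial terms in $\sum_l\mathcal L^l$.

Write $\langle\cdot\rangle_\sigma$ for the average over node permutations. Since $Q$ does not depend on group labels, restricting $Z$ to the orbit gives

$$Z(G)\ge e^{-\sqrt{NB}-(C/2)B\ln n}\langle Q(\sigma G|h^*)\rangle_\sigma\ge e^{-\sqrt{NB}-CB\ln n}\,\bar P(G),$$

where $\bar P(G)=\langle1_{\mathcal T}(\sigma G)P(\sigma G)\rangle_\sigma$. The posterior mean of $f$ is invariant under renumbering, so
$$\mathbb E[1_{\mathcal T}f]=\sum_G\frac{\bar P(G)}{Z(G)}\sum_hf(G,h)W(G,h).$$
Equation (7) follows. ∎

The exponent in Eq. (7) equals $N(n^{-1/2}+Cn^{-1}\ln n)$. For a large constant $n$, this is an arbitrarily small multiple of $N$.

### B. Absence of overfitting

**Lemma 2.** *For $\varepsilon\in(0,1)$ and $n_0$ large enough, the event $\{G\in\mathcal T,\ B_0>(1+\varepsilon)B\}$ is negligible.*

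*Proof.* We have
$$g((1+\varepsilon)B)\ge(1+0.4\varepsilon)B\sqrt n-2B,\qquad g(N)\ge0.3Bn.$$
By concavity and Eqs. (4) and (7), the probability is at most
$$N^3e^{B(C\ln n+2-0.4\varepsilon\sqrt n)}\le N^3e^{-\varepsilon B\sqrt n/3}$$
for large $n$. Finally, $B\sqrt n\ge\sqrt N$. ∎

### C. Prediction of held-out edges

Fix $\alpha\in(0,1)$. Independently of $h$, put each edge of $G$ into a graph $G_1$ with probability $\alpha$, and otherwise into a graph $F$.

Consider a family of disjoint node sets $\{S_t\}$. Let $y_i$ be the vector with entries $1\{i\in S_t\}$, and let $x_r$ be the average of $y_i$ over the inferred block $U_r$. Define

$$M=\sum_{\{i,j\}\in F}(y_iy_j^{\mathsf T}+y_jy_i^{\mathsf T}),\qquad\bar M=\sum_{\{i,j\}\in F}(x_{b_i}x_{b_j}^{\mathsf T}+x_{b_j}x_{b_i}^{\mathsf T}).$$

The matrix $M$ counts the edges of $F$ between the sets, and $\bar M$ is the count predicted by the inferred blocks. The columns of $\bar M$ lie in the span of the $x_r$, so

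$$\operatorname{rank}\bar M\le B_0. \tag{9}$$

We write $\|\cdot\|_*$ for the sum of the singular values and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

**Lemma 3.** *Fix $\beta,\tau>0$ and $\lambda\ge0$ with $\tau^2>128\bar k\lambda$. Suppose that each graph $G_1$ is assigned a list of at most $e^{\lambda N}$ families, each with at most $\beta B$ sets, by a rule that commutes with renumbering the nodes. For $n_0$ large enough, the following event is negligible: $G\in\mathcal T$, $B_0\le2B$, and $\|M-\bar M\|_*>\tau N$ for some family in the list.*

*Proof.* We first bound the weight of this event under $W$. Let $e_{rs}$ be the number of edges between $U_r$ and $U_s$, doubled if $r=s$. Put $e_r=\sum_se_{rs}$ and $n_r=|U_r|$. Fix $h$ with $B_0\le2B$, and fix counts $e_{rs}$ realized by some graph satisfying Eq. (6).

All graphs with these counts have the same weight. If we also condition on $G_1$, the edges of $F$ in each level-0 cell therefore form a uniform subset, of prescribed size, of the unoccupied pairs. Different cells are independent. Fix one family from the list; then $\bar M$ is fixed too.

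Generate $F$ one edge at a time. For an edge of cell $\{r,s\}$, propose independent uniform endpoints in $U_r$ and $U_s$. If the proposal is a loop or is occupied, replace it by a uniform unoccupied pair of the cell. Let $M'$ be the analogue of $M$ for the proposals, and let $R$ be the number of replacements. Then
$$\mathbb EM'=\bar M,\qquad\|M-\bar M\|_*\le\|M'-\bar M\|_*+4R.$$

The proposals are independent, and each contributes a matrix of Frobenius norm at most $2$. Hence
$$\mathbb E\|M'-\bar M\|_*\le\big(\beta B\;\mathbb E\|M'-\bar M\|_{\rm F}^2\big)^{1/2}\le2\sqrt{\beta BE}=O(N/\sqrt n).$$

Given the past, a proposal in cell $\{r,s\}$ is replaced with probability at most $(e_{rs}+\delta_{rs}n_r)/(n_rn_s)$. So $R$ is stochastically dominated by a sum of at most $E$ independent Bernoulli variables, with total mean at most

$$\frac12\sum_{r,s}\frac{e_{rs}^2}{n_rn_s}+\frac12\sum_r\frac{e_{rr}}{n_r}\le\frac12\sum_r\Big(\frac{e_r^2}{n_r^2}+\frac{e_r}{n_r}\Big)\le\sum_r\max_{i\in U_r}k_i^2\le\Big(B_0\sum_ik_i^4\Big)^{1/2}.$$

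The first step uses $2/(n_rn_s)\le n_r^{-2}+n_s^{-2}$. The degrees may be taken from any graph realizing the counts, so the bound is $O(N/\sqrt n)$ by Eq. (6).

For large $n_0$, these bounds on the means of $\|M'-\bar M\|_*$ and $4R$ add up to at most $\tau N/2$. Changing one proposal changes $\|M'-\bar M\|_*$ by at most $4$. By the inequalities of McDiarmid and Hoeffding, each of the two quantities exceeds its bound by $\tau N/4$ with probability at most $e^{-\tau^2N/(128\bar k)}$.

Now take a union bound over the list. Apply Lemma 1 with $f$ equal to the probability, over the edge splitting, that some family violates the estimate, multiplied by the indicators of Eq. (6) and of $B_0\le2B$. The event in the lemma has probability at most
$$2N^3\exp\Big[N\Big(\frac1{\sqrt n}+\frac{C\ln n}n+\lambda-\frac{\tau^2}{128\bar k}\Big)\Big],$$
which is negligible for large $n_0$. ∎

The lists serve only in the analysis, so they may depend on the planted parameters.

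### D. Two reductions

Let $m_r=\max_t|U_r\cap V_t|$, and define the *purity* $\phi=\sum_rm_r/N$. Then

$$B_0\ge\phi B,\qquad\omega\ge\phi^2B/B_0. \tag{10}$$

The first bound follows from $m_r\le n$. For the second, assign each $r$ to a maximizing $t$, and match each $t$ to its assigned block with the largest $m_r$, if there is one. Since $\sum_{r\to t}m_r\le n$, this largest value is at least $\sum_{r\to t}m_r^2/n$. Thus $N\omega\ge\sum_rm_r^2/n\ge(\phi N)^2/(nB_0)$.

To prove either theorem, it suffices to find an event $\mathcal G$, determined by $(G,G_1)$ and holding w.h.p., on which the conclusion about $h$ fails only with negligible probability. Indeed, $h$ and $G_1$ are independent given $G$, so in that case
$$\mathbb E\big[\Pr(\mathcal G|G)\,\pi(\text{failure}|G)\big]\le e^{-\Omega(\sqrt N)}.$$
W.h.p. $\Pr(\mathcal G|G)\ge1/2$, and Markov's inequality gives $\pi(\text{failure}|G)\le N^{-2}$ w.h.p. Below, $\mathcal G$ is the intersection of $\mathcal T$ with the other events shown to hold w.h.p.

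## IV. Planted partitions

We prove Theorem 1 by constructing a family for which $M$ is far from every matrix of rank much less than $B$.

Choose $\alpha<1$ with $\alpha d>1$. We use two facts about the Erdős–Rényi graph $G(n,\alpha d/n)$. There are constants $\kappa,C_1>0$ such that, with probability tending to one as $n\to\infty$,

* it contains a 2-connected subgraph with at least $\kappa n$ nodes [16];
* all its components have diameter at most $C_1\ln n$ [17].

Put $\mu=(1-\alpha)d\kappa^2/2$, and choose $\delta>0$ with $\delta+2\delta/\mu\le\min\{\varepsilon,1/2\}$.

**The family.** Call an edge of $G_1$ *short* if it lies on a cycle of $G_1$ of length at most $\ell=2C_1\ln n+1$. The family consists of the components, with at least $\kappa n$ nodes, of the graph of short edges. By Lemma 2, and Lemma 3 with $\beta=1/\kappa$, $\lambda=0$ and $\tau=\delta$, we may assume

$$B_0\le(1+\varepsilon)B,\qquad\|M-\bar M\|_*\le\delta N. \tag{11}$$

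Call a planted block $V_t$ *good* if

1. $G_1[V_t]$ has the two properties above;
2. the nodes of a largest 2-connected subgraph of $G_1[V_t]$, chosen by a fixed rule, span at least $\mu n/2$ edges of $F$;
3. no short edge joins $V_t$ to another block.

Every edge of $G_1[V_t]$ that is not a bridge lies on a fundamental cycle of a breadth-first spanning forest. Under condition 1, it is therefore short. A good block thus contains a member $S_t$ of the family, with $M_{tt}\ge\mu n$.

**Most blocks are good.** The law of $G_1[V_t]$ is within total variation distance $n^2z/N=o(1)$ of $G(n,\alpha d/n)$. Given $G_1$, each unoccupied pair in $V_t$ belongs to $F$ independently, with probability at least $(1-\alpha)d/n$. With probability tending to one, the chosen subgraph spans at least $\kappa^2n^2/3$ such pairs, giving at least $2\mu n/3$ expected edges.

Hence condition 1 or 2 fails with a probability $\theta$ that tends to zero as $n\to\infty$, independently for different blocks. Take $n_0$ so large that $\theta\le\delta/4$. By Chebyshev's inequality, more than $\delta B/2$ blocks fail with probability at most $16\theta/(\delta^2B)$. This tends to zero as $N=nB\to\infty$, because either $n$ or $B$ is large.

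Condition 3 is automatic if $z=0$. Otherwise, note that the expected number of paths with $j$ edges is at most $N\bar k^j$. The expected number of short edges between different blocks is therefore at most
$$\frac zN\sum_{1\le j<\ell}N\bar k^j\le z\ell\bar k^\ell.$$
For $\eta=\min\{1/6,\,1/(6C_1\ln\bar k)\}$ this is $O(\sqrt N)$, whereas $B\ge N^{5/6}$. So w.h.p. the number $B'$ of good blocks is at least $(1-\delta)B$.

**The number of blocks.** Restrict $M$ and $\bar M$ to the sets $S_t$ of the good blocks. This preserves Eqs. (9) and (11). Write $M=D+O$, where $D$ is diagonal with entries at least $\mu n$, and $O$ has zero diagonal.

Let $a_{tu}$ count the edges of $G$ between $V_t$ and $V_u$. Then
$$\|O\|_{\rm F}^2\le\sum_{t\ne u}a_{tu}^2\le2E+\sum_{t\ne u}a_{tu}(a_{tu}-1).$$
The last sum has mean at most $B^2(n^2z/N)^2=z^2n^2=o(N)$. Thus w.h.p. $\|O\|_*\le\sqrt{3\bar kNB}\le\delta N$ for large $n_0$, and

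$$\|D-\bar M\|_*\le2\delta N. \tag{12}$$

Let $\Pi$ be the orthogonal projection onto the kernel of $\bar M$. By Eq. (9), its rank is at least $B'-B_0$. Therefore
$$\mu n(B'-B_0)\le\operatorname{tr}(\Pi D)=\operatorname{tr}\big(\Pi(D-\bar M)\big)\le2\delta N,$$
which gives $B_0\ge(1-\delta-2\delta/\mu)B\ge(1-\varepsilon)B$.

**The overlap.** Equation (12) also gives $\operatorname{tr}\bar M\ge\mu nB'-2\delta N\ge\mu N/2$. Put $\xi_i=m_{b_i}/|U_{b_i}|\le1$, so that $\sum_i\xi_i=\phi N$. Since $S_t\subseteq V_t$, the entries of the restricted vector $x_{b_i}$ are at most $\xi_i$, and they sum to at most one. Hence

$$\frac{\mu N}2\le2\sum_{\{i,j\}\in F}x_{b_i}\!\cdot x_{b_j}\le\sum_ik_i\xi_i\le\Big(\sum_ik_i^2\sum_i\xi_i\Big)^{1/2}\le N\sqrt{C_0\phi}.$$

So $\phi\ge\mu^2/(4C_0)$. Equation (10) yields $\omega\ge\gamma:=\mu^4/(32C_0^2)$, which depends only on $d$ and $z$. This proves Theorem 1. ∎

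## V. General mixing patterns

We now prove Theorem 2. We choose, in this order, a small $\delta<1/3$, a large $d_1$, a large $d_0\ge2d_1$, and finally $n_0$. Set $\alpha=d_1/d\le1/2$, and note that $\bar k\le2Kd$.

**A family close to the planted blocks.** For each $t$, pick $u(t)$ with $A_{t,u(t)}\ge\rho/\sqrt K$. With probability at least
$$1-4^n\exp(-\delta^2d_1\rho n/\sqrt K)\ge1-e^{-n},$$
any two disjoint sets, one in $V_t$ and one in $V_{u(t)}$, each with at least $\delta n$ nodes, are joined by an edge of $G_1$.

In that case, the graph of $G_1$-edges between $V_t$ and $V_{u(t)}$ has a component containing at least $(1-2\delta)n$ nodes of $V_t$. Otherwise its components could be divided greedily into two classes, each with at least $\delta n$ nodes of $V_t$. One class contains at least half of $V_{u(t)}$, and would be joined to the other.

Let $S_t$ be the part of this component in $V_t$, and let $S_t$ be empty if the event fails. Each of these events is independent of all but at most one of the others. Chebyshev's inequality, used as in Sec. IV, shows that w.h.p. the sets $S_t$ cover all but $3\delta N$ nodes.

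**A short list containing it.** Each set $\{t,u(t)\}$ meets at most $2K$ of the others. We can thus color the indices $t$ with $\chi=2K+1$ colors so that the sets of one color are disjoint. Give the nodes of $S_t$ the color of $t$, and leave all other nodes uncolored. For each color $j$, form the subgraph of $G_1$-edges between $V_t$ and $V_{u(t)}$, over all $t$ of that color. The nonempty $S_t$ are then exactly the nonempty intersections of a color class with a component of the corresponding subgraph.

Let the list consist of all families of at most $B$ sets that arise in this way from some $\chi$ subgraphs of $G_1$ and some partial coloring of the nodes. Make the list empty if $G_1$ has more than $2Kd_1N$ edges, which w.h.p. is not the case. Its size is at most $e^{\lambda N}$, where
$$\lambda=2\chi Kd_1\ln2+\ln(\chi+1)$$
does not depend on $d$. For large $d_0$, Lemma 3 therefore applies with $\tau=\delta d$. Together with Lemma 2, it lets us assume that $B_0\le(1+\varepsilon/3)B$ and that $\|M-\bar M\|_*\le\delta dN$ for the family $\{S_t\}$.

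Let $F_{ij}$ be the adjacency matrix of $F$, and put $Y_{ij}=y_i^{\mathsf T}Ay_j-x_{b_i}^{\mathsf T}Ax_{b_j}$. The operator norm of $A$ is at most $K$, so

$$\sum_{i,j}F_{ij}Y_{ij}=\operatorname{tr}\big(A(M-\bar M)\big)\le K\delta dN. \tag{13}$$

**Removing the fluctuations.** For fixed sign vectors $s,s'$, the sum $\sum_{i,j}(F_{ij}-\mathbb EF_{ij})s_is'_j$ consists of independent terms, indexed by node pairs, that are bounded by $2$ and have total variance at most $2\bar kN$. By Bernstein's inequality, it exceeds $6N\sqrt{\bar k}$ with probability at most $e^{-3N}$. W.h.p. this happens for none of the $4^N$ choices.

Grothendieck's inequality states that replacing the products $s_is'_j$ by inner products of vectors of norm at most one increases the maximum by a factor less than $2$. Each of the two terms of $Y_{ij}$ is $K$ times such an inner product. So, for all families and partitions at once,

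$$\Big|\sum_{i,j}(F_{ij}-\mathbb EF_{ij})Y_{ij}\Big|\le24KN\sqrt{\bar k}. \tag{14}$$

Let $t(i)$ be the planted block of $i$, and put $H_{ij}=A_{t(i)t(j)}$. For $i\ne j$,
$$\mathbb EF_{ij}=(1-\alpha)(dH_{ij}/n+z/N).$$
Using this expression also for $i=j$ changes $\sum_{i,j}(\mathbb EF_{ij})Y_{ij}$ by at most $\bar kN/n$.

Next, replace every $S_t$ by $V_t$. The vectors $y_i$ change by at most $3\delta N$ in total $\ell_1$ norm, and so do the vectors $x_{b_i}$. The sum therefore changes by at most $12\delta\bar kN$. The matrix $Y$ becomes $H-\Pi H\Pi$, where $\Pi$ now denotes the orthogonal projection that averages over the inferred blocks.

The entries of $H-\Pi H\Pi$ sum to zero, so the term in $z$ vanishes. Its inner product with $H$ is $\|H-\Pi H\Pi\|_{\rm F}^2$. Equations (13) and (14) thus give

$$\frac d{2n}\|H-\Pi H\Pi\|_{\rm F}^2\le dN\Big(25K\delta+24K\sqrt{2K/d}+\frac{2K}n\Big). \tag{15}$$

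**Purity.** Let $\bar A_r$ be the average of the rows $A_{t(i)}$ over $i\in U_r$. At most one row of $A$ is at distance less than $\rho/2$ from $\bar A_r$. Therefore
$$\|H-\Pi H\Pi\|_{\rm F}^2\ge\|H-\Pi H\|_{\rm F}^2=n\sum_i\|A_{t(i)}-\bar A_{b_i}\|_2^2\ge\frac{\rho^2}4nN(1-\phi).$$

With $\delta$ small and $d_0,n_0$ large, Eq. (15) gives $\phi\ge1-\varepsilon/3$. By Eq. (10),
$$B_0\ge(1-\varepsilon)B,\qquad\omega\ge\frac{(1-\varepsilon/3)^2}{1+\varepsilon/3}\ge1-\varepsilon.$$
This proves Theorem 2. ∎

## VI. Discussion

For the planted networks considered here, the nested model resolves blocks whose size does not grow with $N$. The two changes to the MDL criterion play separate roles. The sum over hierarchies prevents merging, and the penalty $\sqrt{NB_0}$ is used only to prevent splitting.

Indeed, without the penalty, Lemma 1 holds with the term $\sqrt{NB}$ removed. Lemma 3 also holds, because the hierarchies with $B_0\le2B$ then have total weight at most $N^22^{2B+1}$. The lower bound $B_0\ge(1-\varepsilon)B$ in both theorems is therefore valid for the unmodified weights $e^{-\Sigma}$ of Ref. [1].

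The results have several limits. They assume equal block sizes, do not include degree correction, and determine $B$ only up to a relative error. The constants have not been optimized. We take the scaling (1) for the minimizer of $\Sigma$ from Ref. [1] and do not prove it. We also do not improve the logarithmic threshold found there for a single pair of small blocks in an otherwise arbitrary network. Finally, the posterior can be explored by Monte Carlo methods like those of Ref. [5], but we have no bound on their mixing time.

## Appendix: Cost of the planted hierarchy

Here we prove Eq. (8).

**Construction.** If $z=0$, the groups at level $l$ of $h^*$ are the consecutive intervals of $2^l$ planted blocks, continuing until one group remains.

If $z>0$, we use these levels up to the largest $J$ with $2^Jn\le N^{2/5}$. Level $J+1$ consists of the intervals of $2^{J'}$ blocks, where $J'$ is the largest integer with $2^{J'}n\le N^{3/5}$. Level $J+2$ is a single group. In this case $B\ge N^{5/6}$.

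In both cases $\sum_{l\ge0}B_l=O(B)$. The first part of Eq. (8) follows from
$$\left(\!\!\binom BN\!\!\right)\le[e(n+1)]^B,\qquad\left(\!\!\binom{B_l}{B_{l-1}}\!\!\right)\le4^{B_{l-1}}.$$

**Factorization.** Under $P$, the graph is uniform given its level-0 counts, and disjoint cells are independent. Hence
$$\frac{P(G)}{Q(G|h^*)}=P(E)\prod_{l\ge1}\ \prod_{\text{cells of level }l}\psi,\qquad\psi=P(\text{subcell counts}\mid m)\left(\!\!\binom\nu m\!\!\right),$$
where $P(E)\le1$ is the probability of the observed number of edges. In every cell,

$$\ln\psi\le\ln\left(\!\!\binom\nu m\!\!\right)\le\min\{(\nu-1)\ln(m+1),\ m\ln\nu\}. \tag{A1}$$

We work on the event $E\le\bar kN$ and distinguish three kinds of cells.

**Structural cells** are those that are diagonal or contain a nonzero entry of $A$. Level $l$ has at most $(K+1)B_l$ of them. On a binary level, $\nu\le4$ and $B/2^l\le B_l\le2B/2^l$. By Eq. (A1) and concavity, the binary levels contribute at most
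$$\sum_l3(K+1)B_l\ln(1+E/B_l)\le\sum_{l\ge1}\frac{6(K+1)B}{2^l}\ln(1+\bar kn2^l)=O(B\ln n)$$
to $\sum\ln\psi$. If $z=0$, all other cells are empty and have $\psi=1$, so the proof is complete.

Suppose $z>0$. Level $J+1$ has $O(N^{2/5})$ structural cells, each with $\nu=O(N^{2/5})$. The single cell of level $J+2$ has $\nu=O(N^{4/5})$. Together they contribute $O(N^{4/5}\ln N)=o(B)$.

**Boundary cells** are the nonstructural cells that involve the last group of their level. That group has at most $N^{3/5}$ nodes. The bound $\ln\psi\le m\ln\nu\le2m\ln N$, summed over these cells on all levels, has expectation $O(N^{3/5}\ln^2N)$.

**Background cells** are the remaining ones. Each has $\nu$ subcells of $s^2$ node pairs, where $s\le N^{2/5}$ is the number of nodes in a full group of the level below. All these pairs have the same edge probability $z/N$. Thus
$$\psi\le\frac{s^{2m}}{\binom{\nu s^2}m}\left(\!\!\binom\nu m\!\!\right)=\prod_{j=0}^{m-1}\frac{1+j/\nu}{1-j/(\nu s^2)}.$$

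We claim that $\ln\psi\le m(m-1)/\nu$. If $m\le\nu s^2/2$, this follows from $s\ge2$ and the inequality $-\ln(1-x)\le2x$ for $0\le x\le1/2$. Otherwise $m-1\ge2\nu$, and
$$\ln\psi\le(\nu+m-1)\ln2\le2m\le m(m-1)/\nu.$$

A level has at most $N^2/(\nu s^2)$ background cells, and each satisfies $\mathbb E\,m(m-1)\le(\nu s^2z/N)^2$. The expected sum of the bounds on that level is therefore at most $z^2s^2$. Since $s$ doubles from level to level, the total is $O(N^{4/5})$.

By Markov's inequality, the boundary and background cells together contribute at most $B$ w.h.p. This proves Eq. (8). ∎
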